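\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A Double Logarithmic Law for Queue Length Based Load Balancing with a Finite Memory of Server Ids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
How small can the response time be made by a dispatcher that stores only $A\geq1$ server ids? We answer this question for $N$ first-come-first-served servers with Poisson arrivals, phase type job sizes of mean one, and load $1/2\le\lambda\le1-1/N$. The dispatcher does not know job sizes. It obtains ids from uniformly random probes (on average at most $d\ge2$ per job), from reports sent at job completions, and from spontaneous messages that each server sends at a rate of at most $d$. We prove that the optimal stationary mean response time is
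\[
\log_{A+1}\Big(1+\log_d\frac1{1-\lambda}\Big)+O(1),
\]
where the error is bounded uniformly in $N$, $\lambda$, $A$ and $d$. This value is attained by SQ($d$) together with a memory of the $A$ shortest reported queues, which requires no knowledge of the load.

We also find the optimum, up to a constant factor, when a completion may only be reported if it leaves fewer than $k$ jobs. For $k=1$ this shows that the gain of order $A+1$, which Hellemans and Van Houdt derived for one scheme with the cavity method, holds in finite systems and cannot be improved by any such policy. The proofs use no independence ansatz.
\end{abstract}
\maketitle

\section{Introduction}

A dispatcher in a large cluster must find a lightly loaded server for every job while communicating little and remembering little. The standard memoryless solution is SQ($d$), which picks the shortest of $d$ random queues \cite{mitz,vdk}. With exponential job sizes, its mean response time in the large-scale limit grows like
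\[
\Lambda=\log_d\frac1{1-\lambda}
\]
as the load $\lambda$ tends to one. At the other extreme, Join-Idle-Queue (JIQ) remembers all idle servers and eliminates waiting in that limit \cite{lu,stolyar}.

Hellemans and Van Houdt \cite{hvh} studied the range in between, where the dispatcher has room for $A$ server ids. They found that storing idle servers discovered by probes leaves the heavy traffic limit unchanged, while Idle Server Messaging (ISM), in which a server announces that it has become idle, reduces it to $\Lambda/(A+1)$. These heavy traffic results concern specific schemes, exponential job sizes and the cavity process. Our objective is to determine what $A$ stored ids are worth when they are used optimally, and to do so for the actual system with $N$ servers.

Bounded memory has been considered before. Mitzenmacher, Prabhakar and Shah \cite{mps} carry the best probed servers over to the next arrival. Gamarnik, Tsitsiklis and Zubeldia \cite{gtz2} show that symmetric policies with $O(\log N)$ bits and $O(1)$ messages per job have a positive delay at each fixed load, but not how the optimal delay grows with the load. In \cite{gtz1} they obtain bounded delay in heavy traffic with a single stored id. Their total message rate is bounded, but each idle server has to repeat its message at a rate of order $1/(1-\lambda)$. Information on busy servers is known to be useful when the dispatcher can keep track of every server; see \cite{anselmi,hyper} for stored queue length estimates, \cite{hkvh} for updates sent at job completions, and \cite{gw,you,zhou} for priority given to queues below a threshold.

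Our main result is that the optimal mean response time with $A$ ids is $\log_{A+1}(1+\Lambda)+O(1)$ (Corollary \ref{cor:main}). Thus a single stored id already replaces $\Lambda$ by its logarithm. We assume phase type job sizes, $d\geq2$ and $1/2\le\lambda\le1-1/N$, a range that includes the Halfin--Whitt scaling $1-\lambda=N^{-1/2}$ and the scaling $1-\lambda=1/N$. The job size distribution affects only the additive constant. The lower bound (Theorem \ref{thm:lower}) holds for every policy that obtains its ids from at most $d$ random probes per job on average, from reports at job completions, and from server timers of rate at most $d$. Such a policy may even observe all queue lengths for free, but it does not know job sizes. The upper bound (Theorem \ref{thm:upper}) is attained by storing the $A$ shortest reported queues.

Both theorems also cover the case in which only completions that leave fewer than $k$ jobs can be reported. The optimum is then of order $k+\Lambda/(A+1)^k$, until $k$ reaches about $\log_{A+1}\Lambda$. The factor $A+1$ of \cite{hvh} is therefore the first step of a recursion, and it is the best possible order for $k=1$. As further consequences, in the same setting, we characterize the memory and message rates that give bounded response times, and we show that only a small fraction of the completions needs to be reported.

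The lower bound considers $A+1$ completions without an intermediate arrival. This mirrors the bursts of arrivals used in \cite{gtz2}. For the upper bound we borrow the hyperbolic cosine potential of \cite{ptw}, the layered induction of \cite{abku}, their combination in \cite{tw}, and the use of two exponents to obtain concentration \cite{ls}. We also rely on standard drift and state space collapse arguments \cite{es,hajek,lgy}. The main new ingredient is a potential that accounts for the rapidly changing memory at finite $N$ (Proposition \ref{prop:layer}). It is a perturbed test function in the sense of \cite{kushner} and replaces the time-scale separation assumed in \cite{hvh}.

Section \ref{sec:model} describes the model, and Section \ref{sec:policies} defines the class of policies and the scheme we propose. The lower bound is proved in Section \ref{sec:lower} and the upper bound in Section \ref{sec:upper}. They are combined in Section \ref{sec:heavy}. Section \ref{sec:concl} concludes.

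\section{Model Description}\label{sec:model}

There are $N$ identical first-come-first-served servers with infinite buffers. Jobs arrive as a Poisson process of rate $\lambda N$ and are assigned immediately. Messages take no time. Job sizes are independent and have a phase type distribution $(\alpha,S)$ with $n$ phases and mean one. Let $h=\max_a|S_{aa}|\geq1$, and let $h_0$ be the smallest positive rate of a phase change or a completion.

Write $Q_i$ for the number of jobs at server $i$, $\bar Q$ for the average of the $Q_i$, $I$ for the number of idle servers, and $\eps=1-\lambda$. Throughout, $A$ and $d$ are integers and
\begin{equation}\label{eq:range}
1/N\le\eps\le1/2,\qquad 1\le A\le N,\qquad d\geq2,\qquad k\in\{1,2,\dots,\infty\}.
\end{equation}
The symbols $c,C$ denote positive constants that may change from line to line. All constants depend on $(\alpha,S)$ only, unless stated otherwise.

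We consider systems in steady state, meaning that the state is jointly stationary with the processes that drive it. If the response time $R$ has a finite mean, Little's law gives
\[
\E[R]=\E[\bar Q]/\lambda,\qquad \E[I]=N\eps .
\]
Recall that $\Lambda=\log_d(1/\eps)$. Let $k^*$ be the smallest positive integer with $(A+1)^{k^*}\geq\Lambda$, and set
\[
J=\min\{k,k^*\},\qquad \Lambda_j=\Lambda/(A+1)^j .
\]
Note that $J\le1+\Lambda$ and $\Lambda\le\log_2N$, and that $J\geq2$ implies $A<\Lambda$.

\section{Discovering short queues}\label{sec:policies}

\subsection{Admissible policies}

Between events the dispatcher holds a set $\cM$ of at most $A$ server ids. It can acquire ids in three ways.
\begin{itemize}
\item \emph{Probes.} When a job arrives, the dispatcher draws servers one at a time, independently and uniformly at random, and decides adaptively when to stop. The mean number of draws per job is at most $d$. The job goes to a stored or a drawn server. Routing to a random server thus counts as one probe.
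\item \emph{Reports.} A server that completes a job and is left with fewer than $k$ jobs may send its id.
\item \emph{Timers.} Every server has an independent Poisson clock of rate $d$ and may send its id when the clock ticks. Lower, state dependent rates are obtained by ignoring ticks.
\end{itemize}
After each event the dispatcher keeps at most $A$ of the ids it then has. All decisions may be randomized and may depend on the entire past of the system, including the queue lengths and phases of all servers, but not on its future. We denote this class of policies by $\Pi(A,d,k)$.

The class only limits which servers the dispatcher can address. This is the notion of memory used in \cite{hvh}. It is also motivated by \cite{gtz2}, where a symmetric policy with $A\log_2N$ bits is shown to give special treatment to at most $A$ servers. For suitable parameters the class contains SQ($d$), SQ($d$) with each finite memory scheme of \cite{hvh}, JIQ, and the policies of \cite{gtz1,mps}. It does not contain policies that use job sizes, such as LL($d$), or policies that compute new ids from old ones, such as round robin.

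\subsection{Queue Length Messaging (QLM)}

The following policy belongs to $\Pi(A,d,k)$ and uses no timers.
\begin{enumerate}
\item A server that completes a job and is left with fewer than $k$ jobs reports its id and queue length. The id is added to $\cM$. If $\cM$ then has $A+1$ elements, one with a longest queue is dropped.
\item An arriving job probes $d$ servers and joins a shortest queue among the probed and the stored servers. Ties are broken in favor of stored servers. Probes add no ids to $\cM$.
\item A stored server is dropped when its queue length reaches $k$.
\end{enumerate}
Remaining ties are broken by any fixed, possibly randomized, rule. Every completion of a stored server is reported, so the dispatcher knows the stored queue lengths exactly. For $k=1$, QLM makes the same assignments as SQ($d$) with ISM.

The intuition behind our results is as follows. Suppose that a small fraction $x$ of the servers has at most $j+1$ jobs. A server that falls to $j$ jobs is normally stored and refilled within a few arrivals. It is forgotten only if $A+1$ such servers compete for the memory, which happens at a rate of order $Nx^{A+1}$. The fraction of servers with at most $j$ jobs should therefore be about $x^{A+1}$. Since the idle fraction must equal $\eps$, about $\log_{A+1}\log(1/\eps)$ levels separate a typical queue from an empty one.

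\section{Analysis of an arbitrary policy}\label{sec:lower}

Fix a policy in $\Pi(A,d,k)$ in steady state, with $\E[R]<\infty$. The \emph{rank} of a phase is the least number of transitions needed to complete a job from that phase, so it lies in $\{1,\dots,n\}$. An idle server is in \emph{stage} $0$. A server with $q\geq1$ jobs and a phase of rank $r$ is in stage $(q-1)n+r$. Let $X_\ell$ be the number of servers in a stage of at most $\ell$. Then $X_{qn}$ counts the servers with at most $q$ jobs.

A server in stage $\ell+1$ moves to a stage of at most $\ell$ at a rate of at least $h_0$. It does so by a completion that leaves $q$ jobs if $\ell=qn$, and by a phase change otherwise. We call such a move a \emph{descent}. Define
\[
y_\ell=\frac{X_\ell+A+1}{N}\le3,\qquad
a_\ell=\begin{cases}A+1&\text{if }\ell=qn\text{ with }q<k,\\ 1&\text{otherwise.}\end{cases}
\]
Thus $a_\ell=1$ exactly when a descent from stage $\ell+1$ cannot be reported.

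\begin{proposition}\label{prop:ratio}
There is a constant $b>0$ such that $\E\big[y_{\ell+1}^{a_\ell}/y_\ell\big]\le d^{\,ba_\ell}$ for all $\ell\geq0$.
\end{proposition}

\begin{proof}
Write $a=a_\ell$ and $\Omega=2d+h$. Add dummy events so that events form a Poisson process of rate $N\Omega$. The states seen just before events form a stationary sequence, and each has the time-stationary distribution. Let $U$ be the number of servers outside $\cM$ in a stage of at most $\ell$, and put $\cH(U)=\sum_{i=1}^U1/i$.

The number $U$ can only fall if one of these $U$ servers has a timer tick, makes a service transition or is drawn. The first two possibilities together have probability at most $(d+h)U/(N\Omega)$ and lower $\cH(U)$ by at most $1/U$. During an arrival, let $U'$ count those of the $U$ servers that have not yet been drawn. Each draw lowers $\cH(U')$ by at most $1/N$ in conditional expectation, and the new value of $U$ is at least the final value of $U'$. Hence the change $\Delta\cH$ in one event satisfies
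\[
\E[(\Delta\cH)^-]\le\frac{d+h+\lambda d}{N\Omega}\le\frac1N .
\]
By stationarity we also have $\E[(\Delta\cH)^+]\le1/N$.

Let $g=(X_{\ell+1}-X_\ell-A)^+/N$. We claim that, given the past, $U$ is larger after the next $a$ events with probability at least $(gh_0/\Omega)^a$. If $a=1$, at least $gN$ servers in stage $\ell+1$ lie outside $\cM$, and a descent of any of them increases $U$. If $a=A+1$, then with at least the stated probability the next $A+1$ events are all descents from stage $\ell+1$, because at least $gN$ candidates remain before each of them. Afterwards there are $X_\ell+A+1$ servers in a stage of at most $\ell$. At most $A$ of them are stored, so at least $X_\ell+1\geq U+1$ are not.

An increase of $U$ raises $\cH(U)$ by at least $1/(U+1)\geq1/(Ny_\ell)$. Summing $(\Delta\cH)^+$ over $a$ events gives
\[
\E[g^a/y_\ell]\le a(\Omega/h_0)^a\le(2\Omega/h_0)^a .
\]
Finally, $y_{\ell+1}\le g+2y_\ell$. Minkowski's inequality for the measure $y_\ell^{-1}\,d\P$ yields
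\[
\E[y_{\ell+1}^a/y_\ell]^{1/a}\le2\Omega/h_0+6 .
\]
As $d\geq2$, this is at most $d^b$ for a constant $b$.
\end{proof}

Let $p_q=\E[X_{qn}]/N$ be the probability that a random server has at most $q$ jobs.

\begin{proposition}\label{prop:pq}
For every $q\geq1$,
\[
\log_dp_q\le b+1-\frac{\Lambda_{\min\{q,k\}}}{n\,((q-k)^++2)} .
\]
\end{proposition}

\begin{proof}
Put $\xi_\ell=y_{\ell+1}^{a_\ell}/y_\ell$ and $\omega_\ell=1/(a_\ell\cdots a_{qn-1})$, with $\omega_{qn}=1$. Iterating $y_{\ell+1}=(\xi_\ell y_\ell)^{1/a_\ell}$ gives
\[
y_{qn}=y_0^{\omega_0}\prod_{\ell<qn}\xi_\ell^{\omega_\ell},\qquad\omega_0=(A+1)^{-\min\{q,k\}} .
\]
For $(i-1)n<\ell\le in$ we have $\omega_\ell=(A+1)^{-(\min\{q,k\}-i)^+}$. Therefore
\[
W:=\sum_{\ell<qn}a_\ell\omega_\ell=\sum_{\ell=1}^{qn}\omega_\ell
\quad\text{satisfies}\quad1\le W\le n((q-k)^++2).
\]
The exponents in the product add up to $2\omega_0+W-1\le W$. H\"older's inequality and Proposition \ref{prop:ratio} thus give
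\[
p_q\le\E\big[(X_{qn}/N)^{1/W}\big]\le\E\big[y_{qn}^{1/W}\big]\le d^b\,\E[y_0]^{\omega_0/W}.
\]
Now $\E[y_0]=\eps+(A+1)/N\le(A+2)\eps$ and $(A+2)^{1/(A+1)}\le2\le d$. Hence $p_q\le d^{b+1}\eps^{\omega_0/W}$, which implies the claim.
\end{proof}

\begin{theorem}\label{thm:lower}
Assume phase type job sizes and \eqref{eq:range}. In steady state, every policy in $\Pi(A,d,k)$ satisfies
\[
\E[R]\geq J+c\,\frac{\Lambda}{(A+1)^J}-C .
\]
\end{theorem}

\begin{proof}
We may assume $\E[R]<\infty$. Then $\E[R]\geq\E[\bar Q]=\sum_{q\geq0}(1-p_q)$. For $1\le q<J$, the minimality of $k^*$ gives $\Lambda_q\geq2^{J-1-q}$. By Proposition \ref{prop:pq} and $d\geq2$,
\[
\sum_{q<J}p_q\le1+\sum_{i\geq0}\min\big\{1,\,2^{\,b+1-2^i/(2n)}\big\}\le C .
\]
So the terms with $q<J$ contribute at least $J-C$. If $J=k^*$, then $\Lambda_J\le1$ and we are done. Otherwise $J=k$, and Proposition \ref{prop:pq} gives $p_{k+i}\le1/2$ for all $i\geq0$ with $i+2\le\Lambda_J/(n(b+2))$. These terms contribute at least $c\Lambda_J-1$.
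\end{proof}

\section{Analysis of QLM}\label{sec:upper}

Under QLM the queue lengths, the phases and $\cM$ form a countable Markov chain with total jump rate at most $2hN$. Let $\cL$ be its generator. We use the standard comparison result \cite{gz}: if $F,f,g\geq0$ and $\cL F\le-f+g$, then $\E[f]\le\E[g]$ under every stationary distribution.

Let $V_i$ be the expected work at server $i$ given its state. Thus $V_i=0$ for an idle server, and $V_i=Q_i-1+m_a$ for a server in phase $a$, where $m_a$ is the mean remaining job size in that phase. Put $v=1+\max_am_a$. Then $|V_i-Q_i|\le v$, and a transition changes a single $V_i$ by at most $v$. An arrival adds one unit on average, and service gives each busy server a drift of $-1$. The average $\bar V$ of the $V_i$ therefore satisfies
\begin{equation}\label{eq:work}
\cL\bar V=I/N-\eps .
\end{equation}
We will show that idle servers become too rare to offset the term $-\eps$ once $\bar V$ exceeds $J+C\Lambda_J+C$.

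\subsection{Deviations from the average}

For $\sigma>0$ define $\Gamma_\sigma=\frac1N\sum_i\cosh(\sigma(V_i-\bar V))$.

\begin{proposition}\label{prop:cosh}
There is a constant $\sigma_0\in(0,1]$ such that $\cL\Gamma_\sigma\le-\frac{\sigma}{24}(\Gamma_\sigma-2)$ for $0<\sigma\le\sigma_0$.
\end{proposition}

\begin{proof}
Write $x_i=V_i-\bar V$, $F_i=\cosh(\sigma x_i)$, $f_i=\sinh(\sigma x_i)$, and let $\bar f$ be the average of the $f_i$. If $V_j$ changes by $\delta$, Taylor's theorem gives
\[
N\Delta\Gamma_\sigma\le\sigma\delta(f_j-\bar f)+C_1\sigma^2(F_j+\Gamma_\sigma)
\]
for a constant $C_1$ and all $\sigma\le1$. Idle servers have the smallest $f_j$, so the sum of $f_j-\bar f$ over the busy servers is nonnegative. Service transitions therefore contribute at most $C\sigma^2\Gamma_\sigma$ to $\cL\Gamma_\sigma$.

Consider an arrival with first two probes $i_1,i_2$ and destination $j$. Then $x_j\le\min\{x_{i_1},x_{i_2}\}+2v$. For $C_1\sigma\le1$, the function $\psi(x)=\sinh(\sigma x)+C_1\sigma\cosh(\sigma x)$ is increasing, and $\psi(x+2v)\le\sinh(\sigma x)+C\sigma\cosh(\sigma x)$. Averaging over the probes gives
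\[
\E[\psi(x_j)]\le\E[\min\{f_{i_1},f_{i_2}\}]+C\sigma\Gamma_\sigma
=\bar f-\tfrac12\E|f_{i_1}-f_{i_2}|+C\sigma\Gamma_\sigma .
\]
Since $\lambda\geq1/2$, it follows that
\begin{equation}\label{eq:cosh}
\cL\Gamma_\sigma\le-\tfrac\sigma4\E|f_{i_1}-f_{i_2}|+C\sigma^2\Gamma_\sigma .
\end{equation}

Let $\mu$ be a median of the $x_i$ and put $D=\E|f_{i_1}-\sinh(\sigma\mu)|$. A median minimizes the mean absolute deviation, so $D\le\E|f_{i_1}-f_{i_2}|$. We claim that $|\sinh(\sigma\mu)|\le2D$. By symmetry we may take $\mu>0$. For $x\le\mu$,
\[
\sinh(\sigma\mu)-\sinh(\sigma x)\geq(\mu-x)\frac{\sinh(\sigma\mu)}{2\mu}.
\]
This is immediate for $-\mu\le x\le0$, and for other $x$ it follows because $\sinh(t)/t$ increases in $|t|$. The $x_i$ have mean zero, so $\E[(\mu-x_{i_1})^+]\geq\mu$ and the claim follows. Hence $\Gamma_\sigma-1\le\E|f_{i_1}|\le3D$. Insert this in \eqref{eq:cosh} and choose $\sigma_0$ with $C\sigma_0\le1/24$.
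\end{proof}

From now on fix $\sigma=\sigma_0/100$ and write $\Gamma=\Gamma_\sigma$. To measure the short queues, define
\[
w_j(q)=e^{\sigma(j-q)}\one\{q\le j\},\qquad\Phi_j=\frac1N\sum_iw_j(Q_i).
\]
Then $I/N\le\Phi_1\le\Phi_2\le\cdots$, and
\begin{equation}\label{eq:phi}
\Phi_j\le C\,\Gamma e^{\sigma(j-\bar V)},\qquad\bar V\Phi_1\le C\,\Gamma .
\end{equation}

\begin{proposition}\label{prop:stable}
From any initial state the chain enters a positive recurrent class. In steady state, $\E[\bar V]\le C/\eps$, $\E[\Gamma^2]\le2$, and for all $T\geq0$,
\[
\P\Big\{\sup_{0\le t\le T}\Gamma(t)>3\Big\}\le C(1+T)N^{-2.9}.
\]
\end{proposition}

\begin{proof}
By \eqref{eq:work} and \eqref{eq:phi}, $\cL\bar V^2\le-2\eps\bar V+C\Gamma$. Adding a large multiple of $\Gamma$ to $\bar V^2$ gives a function with drift at most $-2\eps\bar V+C$, so Foster's criterion applies. The comparison result gives $\E[\Gamma]\le\E[\Gamma_{\sigma_0}]\le2$ and $\E[\bar V]\le C/\eps$. Moreover $\Gamma^2\le\Gamma_{2\sigma}\le\Gamma_{\sigma_0}$.

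Each term $\cosh(\sigma(V_i-\bar V))$ is at most $(2N\Gamma_{\sigma_0})^{0.01}$. The jumps of $\Gamma$ are therefore bounded by $\zeta=CN^{-0.99}\Gamma_{\sigma_0}^{0.01}$. For $G=(\Gamma-2)^+$, Proposition \ref{prop:cosh}, Taylor's theorem and Young's inequality give
\[
\cL G^6\le-\tfrac\sigma4G^6+CN(G^4\zeta^2+\zeta^6)\le-\tfrac\sigma8G^6+CN^{-2.9}\Gamma_{\sigma_0}.
\]
Thus $\E[G^6]\le CN^{-2.9}$. Dynkin's formula for $G^6$, stopped when $G$ first exceeds one, gives the last claim.
\end{proof}

\subsection{A single level}

For a function $Z$ of the state, let $\cL^+Z$ and $\cL^-Z$ be the sums over all transitions of the rate times $(\Delta Z)^+$ and $(\Delta Z)^-$, respectively. Put
\[
\beta=1-e^{-\sigma},\qquad c_0=\frac{\beta}{32h}.
\]
The next result describes how $\Phi_j$ is pushed down when $\Phi_{j+1}$ is small. Part (i) uses the probes and part (ii) uses the memory.

\begin{proposition}\label{prop:layer}
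Let $j\geq1$ and $0<z\le1$, and consider a state with $\Phi_j\geq z/2$. Then
\[
\cL^-Z\geq\max\{2\cL^+Z,\;c_0z\}
\]
in each of the following two cases.
\begin{itemize}
\item[(i)] $\Phi_{j+1}\le c_0\min\{1,dz\}$ and $Z=\Phi_j$.
\item[(ii)] $j<k$, $\Phi_{j+1}\le c_0\eta$ with $\eta=z^{1/(A+1)}$, and
\[
NZ=\sum_{i\notin\cM}w_j(Q_i)+\log(1+\Psi),\qquad
\Psi=\eta^{A+1-m}\prod_{i\in\cM_j}e^{\sigma(j+1-Q_i)},
\]
where $\cM_j=\{i\in\cM:Q_i\le j\}$ and $m=|\cM_j|$.
\end{itemize}
The function $Z$ in (ii) is nondecreasing in $z$, and $|Z-\Phi_j|\le CAe^{\sigma j}/N$ in every state.
\end{proposition}

\begin{proof}
Call a server \emph{low} if it has at most $j$ jobs, and call $w_j(Q_i)$ its weight. Low servers have weight at least one. An arrival removes at least a fraction $\beta$ of the weight of its destination. A completion at server $i$ gives it the new weight $w_{j+1}(Q_i)$, where $Q_i$ is the queue length before the completion.

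(i) We have $\cL^+Z\le h\Phi_{j+1}$. Let $\pi(t)$ be the fraction of servers with weight above $t$. The mean of the largest weight among $d$ probes is
\[
\int_0^\infty\big(1-(1-\pi(t))^d\big)\,dt\geq\frac12\int_0^\infty\min\{1,d\,\pi(t)\}\,dt\geq\frac12\min\{1,d\,\Phi_j\}.
\]
For the last step, note that the second integral equals $d\,\Phi_j$ if $d\,\pi(0)\le1$, and otherwise its integrand equals one on $[0,1)$. Hence $\cL^-Z\geq\frac\beta8\min\{1,dz\}$, which suffices.

(ii) Put $r=\Psi/(1+\Psi)$, so that $r\geq\eta^{A+1-m}/2\geq z/2$. Multiplying $\Psi$ by a factor $t$ changes $\log(1+\Psi)$ by
\begin{equation}\label{eq:mult}
\log(1+r(t-1))\le r(t-1).
\end{equation}

\emph{Arrivals.} An arrival at a server that is not low leaves $Z$ unchanged. An arrival at a low server outside $\cM$ lowers $NZ$ by at least $\beta$ times its weight. An arrival at a server in $\cM_j$ multiplies $\Psi$ by $e^{-\sigma}$ or $\eta e^{-\sigma}$, and so lowers $NZ$ by at least $\beta r$. A server that is dropped on reaching $k>j$ jobs has weight zero.

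If $m\geq1$, every job goes to a low server, and $\cL^-Z\geq\lambda\beta r$. If $m=0$, comparison with the first probe gives $\cL^-Z\geq\lambda\beta\Phi_j\geq\beta z/4$, while $r\le\Psi=z$. In both cases
\[
\cL^-Z\geq\beta r/4\geq\beta z/8 .
\]

\emph{Completions.} A completion that leaves more than $j$ jobs cannot remove a low server from $\cM$, so it leaves $Z$ unchanged. Any other completion is reported, because $j<k$. Let $i$ be the server and $w=w_{j+1}(Q_i)\geq1$ its new weight. There are three possibilities.
\begin{itemize}
\item If $i\in\cM_j$, then $\Psi$ is multiplied by $e^\sigma$ and the sum in $NZ$ is unchanged.
\item If $i\notin\cM_j$ and $m<A$, then $i$ joins $\cM_j$ and no low server is dropped. So $\Psi$ is multiplied by $e^\sigma w/\eta$ and the sum does not increase.
\item If $i\notin\cM_j$ and $m=A$, then a server of weight $w'\in[1,w]$ is dropped. So $\Psi$ is multiplied by $w/w'$, and the sum increases by at most $w\le2rw/\eta$.
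\end{itemize}
By \eqref{eq:mult}, $NZ$ increases by at most $(e^\sigma+2)rw/\eta\le4rw/\eta$ in each case. Phase changes do not affect $Z$. Therefore
\[
\cL^+Z\le4hr\Phi_{j+1}/\eta\le4hc_0r=\beta r/8 .
\]

Monotonicity in $z$ is clear. The last claim holds because the stored servers have total weight at most $Ae^{\sigma j}$, and $0\le\log(1+\Psi)\le1+A\sigma(j+1)$.
\end{proof}

\subsection{All levels}

Define
\[
\kappa=c_0^2,\qquad\gamma=c_0/4,\qquad\theta_1=\kappa\,\eps^{1/(A+1)} .
\]

\begin{proposition}\label{prop:collapse}
There is a constant $N_0$ such that, for $N\geq N_0$, some number $L\in[0,J+C\Lambda_J+C]$ satisfies
\[
\P\{\bar V>L,\ \Phi_1>\theta_1\}\le CN^{-2}
\]
in steady state.
\end{proposition}

\begin{proof}
\emph{Step 1: a barrier for each level.} For $1\le j\le J$ let $\theta_j=\kappa\,\eps^{1/(A+1)^j}=\kappa d^{-\Lambda_j}$. If $\sqrt d<1/c_0$, put $K=J$. Otherwise put $K=J+\lceil2\Lambda_J\rceil$ and
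\[
\theta_j=\kappa\min\{1,d^{(j-J)/2-\Lambda_J}\}\quad\text{for }J<j\le K,
\]
so that $\theta_K=\kappa$. In both cases $\log(1/\theta_K)\le C+C\Lambda_J$. By \eqref{eq:phi}, there is a number $L_0\in[0,J+C\Lambda_J+C]$ such that
\begin{equation}\label{eq:top}
\Gamma\le3\ \text{ and }\ \bar V\geq L_0\quad\Longrightarrow\quad\Phi_K\le\theta_K/2 .
\end{equation}

Define the barriers and the time horizon by
\[
z_j(t)=\max\{\theta_j,\kappa e^{-\gamma t}\},\qquad T=\gamma^{-1}\log(\kappa/\theta_1).
\]
Then $T\le C\log N$, $\eps T\le1/\gamma$ and $z_j\geq\theta_1\geq\kappa N^{-1/2}$. Since $\kappa^{A/(A+1)}\le c_0$,
\[
z_{j+1}\le c_0z_j^{1/(A+1)}\quad\text{for }1\le j<J .
\]
The range $J\le j<K$ is nonempty only if $\sqrt d\geq1/c_0$, and there
\[
z_{j+1}\le\min\{\kappa,\sqrt d\,z_j\}\le c_0\min\{1,dz_j\}.
\]
Let $Z_j$ be the function of Proposition \ref{prop:layer} with $z=z_j(t)$, taken from case (ii) for $j<J$ and from case (i) for $J\le j<K$. The proposition applies to $Z_j$ whenever $\Phi_{j+1}\le z_{j+1}$ and $\Phi_j\geq z_j/2$.

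We have $K\le2\Lambda+2\le3\log N+2$, so $e^{\sigma K}\le2N^{0.03}$. Case (ii) is used only if $J\geq2$, and then $A<\log_2N$. For $N_0$ large enough it follows that $|Z_j-\Phi_j|$ and all jumps of $Z_j$ are at most $N^{-0.95}\le z_j/8$.

\emph{Step 2: the lower barriers hold as long as the top one does.} Start from any state with $\Phi_K\le\theta_K/2$. Let $\tau$ be the first time at which $\Phi_j\geq z_j$ for some $1\le j\le K$. We claim that
\begin{equation}\label{eq:barrier}
\P\{\tau\le T\text{ and }\Phi_j(\tau)\geq z_j(\tau)\text{ for some }1\le j<K\}\le CN^{-2}.
\end{equation}
Fix $j<K$, and put $Y=Z_j-\frac34z_j$ and $u=N^{0.9}$. Since $\Phi_j(0)\le\kappa/2=z_j(0)/2$, we have $Y(0)\le0$. Between jumps $Z_j$ does not increase, so $Y$ grows at a rate of at most $\frac34\gamma z_j$. For large $N_0$ the jumps of $uY$ lie in $[-0.1,0.1]$, where $e^x-1\le1.1x^+-0.9x^-$.

Before $\tau$, if $\Phi_j\geq z_j/2$, Proposition \ref{prop:layer} bounds the drift of $e^{uY}$ by
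\[
ue^{uY}\big(\tfrac34\gamma z_j+1.1\,\cL^+Z_j-0.9\,\cL^-Z_j\big)\le ue^{uY}\big(\tfrac3{16}-0.35\big)c_0z_j\le0 .
\]
If $\Phi_j<z_j/2$, then $Y<0$ and the drift is at most $CN$. Hence $\E[e^{uY(\tau\wedge T)}]\le1+CNT$. When $\Phi_j\geq z_j$, we have $uY\geq uz_j/8\geq\kappa N^{0.4}/8$. Markov's inequality and a union bound over $j$ prove \eqref{eq:barrier}.

\emph{Step 3: the stationary process.} Consider the stationary chain on $[0,T]$. By \eqref{eq:work},
\[
\bar V(t)=\bar V(0)+\int_0^t\big(I(t')/N-\eps\big)\,dt'+M(t),
\]
where $M$ is a martingale with jumps at most $v/N$ and predictable quadratic variation at most $Ct/N$. Bernstein's inequality for martingales gives $\P\{\sup_{t\le T}|M(t)|>1/2\}\le2e^{-cN/(1+T)}$. Together with Proposition \ref{prop:stable}, this shows that $\Gamma\le3$ and $|M|\le1/2$ throughout $[0,T]$, except with probability $CN^{-2}$.

Put $L_1=L_0+1+1/\gamma$ and $L=L_1+v+2$, and let $s$ be the first time at which $\bar V\geq L_1$. Suppose that the above bounds on $\Gamma$ and $M$ hold and that $\bar V(T)>L$. Then $s\le T$, and $\bar V\geq L_1-\eps T-1\geq L_0$ on $[s,T]$. By \eqref{eq:top}, $\Phi_K\le\theta_K/2$ on this interval. Apply \eqref{eq:barrier} at time $s$, using the strong Markov property. Outside a further event of probability $CN^{-2}$, we obtain
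\begin{equation}\label{eq:decay}
I(t)/N\le\Phi_1(t)<z_1(t-s)=\kappa e^{-\gamma(t-s)}\quad\text{for }s\le t\le T .
\end{equation}
If $s>0$, then $\bar V(s)\le L_1+v$, and \eqref{eq:decay} gives $\bar V(T)\le L_1+v+\kappa/\gamma+1\le L$, a contradiction. So $s=0$, and \eqref{eq:decay} gives $\Phi_1(T)<\theta_1$. The state at time $T$ has the stationary distribution, which completes the proof.
\end{proof}

\subsection{Idle servers}

The mean number of idle servers may be as small as one, so we cannot rely on concentration at the last level. We treat this level in expectation, by adding a bounded correction to $\bar V$.

\begin{proposition}\label{prop:idle}
There is a function $H$ of the state, with $\bar V\le H\le\bar V+8$ and jumps at most $C/N$, such that
\[
\cL H\le-\eps/2+C\,\Phi_1\one\{\Phi_1>\theta_1\}.
\]
\end{proposition}

\begin{proof}
Now let $m$ be the number of idle servers in $\cM$, and let $\eta=4h\theta_1$. Since $4h\kappa\le1/4$, we have $\eta\le1/4$ and $\eta^{A+1}\le\eps/4$. Define
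\[
\Theta=I-m+\sum_{i=1}^m\eta^{A+1-i}+\frac{mI}N,\qquad H=\bar V+\frac{4\Theta}N .
\]
Then $0\le\Theta\le2N$. Let $Nx$ be the rate at which servers become idle, so that $x\le h\Phi_1$. Such a transition takes $(I,m)$ to $(I+1,\min\{m+1,A\})$. If $m\geq1$, an arrival takes $(I,m)$ to $(I-1,m-1)$. If $m=0$, an arrival lowers $I$ by one with probability at least $I/N$. No other transition changes $(I,m)$.

It follows that $\Theta$ has bounded jumps and increases only when a server becomes idle. By \eqref{eq:work}, $\cL H\le-\eps+C\Phi_1$ in every state. It remains to consider states with $\Phi_1\le\theta_1$, where $x\le\eta/4\le1/16$.

If $m\geq1$, a new idle server raises $\Theta$ by at most $\eta^{A-m}+3I/N$, and an arrival lowers it by at least $\eta^{A+1-m}+I/N$. Hence
\[
\cL\Theta\le N\eta^{A-m}(x-\eta/2)+I(3x-1/2)\le-I/4 .
\]
If $m=0$, then using $N\eps\geq1$,
\[
\cL\Theta\le Nx\eta^A+x(I+1)-\frac I2\le\frac{N\eps}{16}+\frac1{16}-\frac I4\le\frac{N\eps}8-\frac I4 .
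\]
In both cases \eqref{eq:work} gives $\cL H\le-\eps/2$.
\end{proof}

\begin{theorem}\label{thm:upper}
Assume phase type job sizes and \eqref{eq:range}. Then QLM is stable, and in steady state
\[
\E[R]\le J+C\,\frac{\Lambda}{(A+1)^J}+C .
\]
\end{theorem}

\begin{proof}
Stability was shown in Proposition \ref{prop:stable}. If $N<N_0$, the same proposition gives $\E[\bar V]\le C/\eps\le CN_0$, which suffices.

Let $N\geq N_0$, and let $B$ be the event $\{\bar V>L,\ \Phi_1>\theta_1\}$ of Proposition \ref{prop:collapse}. Put $F=(H-L-8)^+$ and note that $F\le\bar V\one\{\bar V>L\}$. Proposition \ref{prop:idle} and \eqref{eq:phi} give
\[
\cL F^2\le2F\,\cL H+C/N\le-\eps F+C\,\Gamma\one_B+C/N .
\]
By the Cauchy--Schwarz inequality, $\E[\Gamma\one_B]\le(2\P\{B\})^{1/2}\le C/N$. The comparison result now yields $\E[F]\le C/(N\eps)\le C$. Therefore
\[
\E[\bar Q]\le\E[H]+v\le L+C\le J+C\Lambda_J+C .
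\]
Finally, $\E[R]\le(1+2\eps)\E[\bar Q]$ and $\eps J\le\eps(1+\log_2(1/\eps))\le1$.
\end{proof}

\section{Optimal Response Time Under Heavy Traffic}\label{sec:heavy}

Throughout this section job sizes are phase type with mean one and \eqref{eq:range} holds. Let $R^*(A,d,k)$ be the infimum of the stationary mean response time over $\Pi(A,d,k)$. We begin with the case in which every completion may be reported.

\begin{corollary}\label{cor:main}
There is a constant $C$, depending only on $(\alpha,S)$, such that
\[
\Big|R^*(A,d,\infty)-\log_{A+1}\Big(1+\log_d\frac1{1-\lambda}\Big)\Big|\le C .
\]
QLM is within an additive constant of $R^*(A,d,\infty)$ for every $k\geq k^*$, including $k=\infty$.
\end{corollary}

\begin{proof}
Apply Theorems \ref{thm:lower} and \ref{thm:upper} with $J=k^*$. We have $\Lambda_{k^*}\le1$ and $|k^*-\log_{A+1}(1+\Lambda)|\le1$.
\end{proof}

Next we restrict the reports to short queues.

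\begin{corollary}\label{cor:k}
For $1\le k\le k^*$, both $R^*(A,d,k)$ and the mean response time of QLM lie between constant multiples of
\[
k+\frac1{(A+1)^k}\log_d\frac1{1-\lambda}.
\]
In particular, SQ($d$) with ISM has a mean response time of order $1+\Lambda/(A+1)$, and it is optimal in $\Pi(A,d,1)$ up to a constant factor.
\end{corollary}

\begin{proof}
Apply both theorems with $J=k$, and use $\E[R]\geq1$ to absorb the additive constant in the lower bound.
\end{proof}

Corollary \ref{cor:main} directly identifies the resources needed for a bounded response time.

\begin{corollary}\label{cor:bounded}
\begin{itemize}
\item[(i)] Fix $d$ and $0<\delta\le1$, let $\lambda=1-N^{-\delta}$, and let $N\to\infty$. Then $R^*(A,d,\infty)=\log_{A+1}\log N+O(1)$ uniformly in $A$, with a constant that also depends on $d$ and $\delta$. It stays bounded if and only if $\liminf\log(A+1)/\log\log N>0$.
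\item[(ii)] Fix $A$ and let $\lambda\to1$. Then $R^*(A,d,\infty)$ stays bounded if and only if $\liminf\log d/\log(1/(1-\lambda))>0$.
\end{itemize}
\end{corollary}

Part (ii) puts the bounded delay of \cite{gtz1} in context. Within our class and for a fixed memory size, bounded delay forces the probe rate or the timer rate of an individual server to grow as a power of $1/(1-\lambda)$.

Finally, the double logarithmic growth does not require many reports.

\begin{corollary}
Let $0<\delta<1$. If $\Lambda\geq C(A+1)\log(2/\delta)$ for a suitable constant $C$, there is a threshold $k$ for which QLM sends at most $\delta$ reports per job on average and
\[
\E[R]\le\log_{A+1}\Lambda+C(A+1)\log(2/\delta).
\]
\end{corollary}

\begin{proof}
Put $s=2n(b+1+\log_2(2h/\delta))$, and let $k\geq1$ be the largest integer with $\Lambda_k\geq s$. It exists by assumption. Then $k\le\log_{A+1}\Lambda$ and $\Lambda_k<(A+1)s$, so Theorem \ref{thm:upper} gives the bound on $\E[R]$. Reports come from completions at servers with at most $k$ jobs. By Proposition \ref{prop:pq}, their mean number per job is at most $hp_k/\lambda\le2h\,d^{\,b+1-s/(2n)}\le\delta$.
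\end{proof}

\section{Conclusions and Future Work}\label{sec:concl}

For phase type job sizes and $1/2\le\lambda\le1-1/N$, we determined the optimal mean response time in $\Pi(A,d,\infty)$ up to an additive constant. Each queue length that servers may report divides the logarithmic heavy traffic term by $A+1$, and no admissible policy does better up to constants. When all completions are reported, the optimum is $\log_{A+1}(1+\Lambda)+O(1)$, and it is reached by storing the shortest reported queues.

Several questions remain open. Our lower bound does not cover dispatchers that know job sizes, or that use their memory bits for something other than server ids. Our upper bound uses two probes to keep the queues close to their average, and it would be interesting to know whether reports and random routing alone suffice. For a fixed threshold $k$, we have found the order of the optimum but not its leading constant. Finally, our bounds do not settle whether the cavity process of \cite{hvh} is the exact large-scale limit.

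\end{document}
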